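# Mean-Field Reinforcement Learning with Fewer Agents than States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the statistical efficiency of learning Nash equilibria in $N$-agent games with mean-field interaction, when the state space is much larger than $N$ or is continuous. We assume only realizability and Lipschitz continuity in total variation. In this regime the mean-field limit is unreliable: its equilibrium can be almost maximally exploitable, and on a continuous space it may have no approximate equilibrium at all. We show that each agent nevertheless faces a Markov decision process, up to total variation error $N_0/N$, where $N_0$ does not depend on the state space. This yields local Markov policies with exploitability $O(N_0/N)$, which is optimal in both $N$ and the horizon. A maximum likelihood algorithm learns such a policy, and neither its population size nor its number of episodes depends explicitly on the state space. For large populations, $\tilde O(dH)$ episodes suffice, where $d$ is the mean-field model-based eluder dimension and $H$ is the horizon. A learner who observes only one agent can need exponentially more episodes.

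## 1 INTRODUCTION

Mean-Field Reinforcement Learning (MFRL) studies large multi-agent systems by replacing the agents with their state distribution. Many such systems also have large state spaces, which calls for function approximation. Huang, Yardim and He (2024) introduced the Mean-Field Model-Based Eluder Dimension (MF-MBED). They bounded the sample complexity of Mean-Field Games (MFGs) by this dimension instead of the number of states. Huang, He and Krause (2024) then replaced it with a dimension of single-agent type.

Both guarantees concern an infinite population. Two gaps separate them from the finite systems that motivate MFRL.

- **The state space reappears in the number of agents.** The models are Lipschitz in total variation, and an empirical distribution can need order $|\mathcal S|$ points to approach its mean in that distance. The guarantees therefore transfer, in general, only when agents outnumber states. Function approximation is intended for the opposite case.
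- **The learning objective may not exist.** Huang, Yardim and He prove that equilibria exist on finite spaces, and suggest assuming this on continuous ones. We show that it can fail there, even approximately.

This leads to the question of the paper:

> *Can a finite population learn an equilibrium under realizability and Lipschitz continuity alone, with both its size and its sample complexity independent of the state space?*

The answer is yes, but the mean-field limit must be replaced. Our contributions are the following.

- **An approximation that does not depend on the state space (Sec. 4).** Every agent's trajectory is within $N_0/N$ of a trajectory of the *averaged MDP*. Policies that use only the agent's current state therefore form $O(N_0/N)$-equilibria. For fixed Lipschitz constants, the worst-case threshold $N_0=\Theta((1+L_T)^{2H})$ is tight.
- **Failure of the limit (Sec. 4.1).** A two-action Lipschitz MFG on a compact space can have no approximate equilibrium. Even when every model has one, learning it can be exponentially harder than single-agent RL.
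- **A learning guarantee for the $N$-agent game (Sec. 5).** If $N\gtrsim N_0/\varepsilon$, then $\tilde O(dH^2\log|\mathcal M|/\varepsilon^2)$ episodes suffice. The bound falls to $\tilde O(dH)$ as $N$ grows. A learner who observes one agent can need $\Omega(|\mathcal M|)$ episodes even when $d\le4$.

## 2 RELATED WORK

**Function Approximation in MFRL.** Our assumptions and complexity measure come from Huang, Yardim and He (2024). So does the scheme of testing a candidate equilibrium against an optimistic deviation. Huang, He and Krause (2024) obtain bounds polynomial in the Partial Model-Based Eluder Dimension (P-MBED) and $\log|\mathcal M|$ on discrete spaces. Makkar et al. (2026) study offline learning when the interaction passes through a low-dimensional statistic. All three measure exploitability in the limit game.

**Finite-Population Approximation.** Saldi, Başar and Raginsky (2018) prove asymptotic guarantees under weak continuity. Rates of order $1/N$ are known under smoothness (Kolokoltsov, Troeva and Yang, 2014; see also Arnese and Lacker, 2026). Lacker (2018) obtains propagation of chaos for total-variation Lipschitz drifts under an additional continuity condition.

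The closest work is Yardim, Goldman and He (2024). On a fixed finite state space, they bound the exploitability of the limit equilibrium by $O(N^{-1/2})$ and show that this policy can need $2^{\Omega(H)}$ agents. Our Theorem 4.5 uses their idea of amplifying an initial fluctuation, but applies to every Markov policy.

**Equilibria in Local Policies.** Treating the other agents as part of a fixed MDP underlies oblivious equilibrium (Weintraub, Benkard and Van Roy, 2008) and subjective equilibrium (Yongacoglu, Arslan and Yüksel, 2024). Concentration is used in place of a limit model by Kalai (2004), Azrieli and Shmaya (2013), and Jackson and Lacker (2023). To our knowledge, no earlier bound covers coupled dynamics on arbitrary state spaces under Lipschitz continuity alone.

**Techniques.** Lemma 6.1 is a covariance bound of Efron–Stein type. Related bounds appear in kinetic theory (Duerinckx, 2021) and adaptive data analysis (Bassily et al., 2016). The counterexample to existence adapts the fixed-point-free maps of Lin and Sternfeld (1985) and the tubes of Hirsch, Papadimitriou and Vavasis (1989).

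## 3 BACKGROUND

### 3.1 Setting and Notation

The state space $\mathcal S$ is any standard Borel space, the action space $\mathcal A$ is finite, and all maps are Borel. We write $\mathrm{TV}(P,Q)=\sup_B|P(B)-Q(B)|$ and $\mathbb H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Recall that $\mathrm{TV}\le\sqrt2\,\mathbb H$.

A model $M$ consists of kernels $P_{M,h}(\cdot\mid s,a,\mu)$ for $h<H$. The initial law $\mu_1$ and the rewards $r_h(s,a,\mu)\ge0$ are known, and $\sum_h\sup r_h\le1$. This includes the usual normalization $r_h\le1/H$.

**The $N$-Agent Game.** Initial states are i.i.d. from $\mu_1$. At step $h$, let $\hat\mu_h=\frac1N\sum_i\delta_{s_h^i}$. Agent $i$ takes action $a_h^i$, earns $r_h(s_h^i,a_h^i,\hat\mu_h)$, and moves according to
$$s_{h+1}^i\sim P_{M,h}(\cdot\mid s_h^i,a_h^i,\hat\mu_h).$$
Moves are conditionally independent across agents. Her return is $R^i\in[0,1]$.

A policy is *Markov* if it depends on the step and the agent's current state. It is *private* if it depends on her own states and actions so far. It is *informed* if it depends on the history of all agents, which also determines all rewards.

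Let $J_M(\sigma;\pi)$ be the expected return of agent 1 when she uses $\sigma$ and the others use the Markov policy $\pi$. Define
$$\mathcal E_M^{\rm priv}(\pi)=\sup_{\sigma\text{ private}}J_M(\sigma;\pi)-J_M(\pi;\pi),$$
and define $\mathcal E_M^{\rm inf}$ in the same way with informed $\sigma$.

**The Limit Game.** The usual MFG replaces $\hat\mu_h$ by the deterministic state law of an agent who follows $\pi$. We denote its exploitability by $\mathcal E_M^\infty(\pi)$.

### 3.2 Assumptions

The learner knows a finite model class $\mathcal M$.

**Assumption A (Realizability).** The true model $M^*$ belongs to $\mathcal M$.

**Assumption B (Lipschitz Continuity).** For all $M\in\mathcal M$ and all arguments,
$$\mathrm{TV}\big(P_{M,h}(\cdot\mid s,a,\mu),P_{M,h}(\cdot\mid s,a,\mu')\big)\le L_T\mathrm{TV}(\mu,\mu'),$$
$$|r_h(s,a,\mu)-r_h(s,a,\mu')|\le L_r\mathrm{TV}(\mu,\mu').$$

Let $\rho$ be a uniform bound on $\mathrm{TV}(P_{M,h}(\cdot\mid s,a,\mu),P_{M,h}(\cdot\mid s',a',\mu))$. The choice $\rho=1$ is always valid. Put $L=L_T+L_r$, $\kappa=\rho+L_T$, and
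$$\Lambda_t=L\sum_{j=0}^{H-t}\kappa^j,\qquad N_0=1+\sum_{t=1}^H(\Lambda_t+\Lambda_t^2).$$
For $\rho=1$ and fixed $L_T>0$ and $L_r$, we have $N_0=\Theta((1+L_T)^{2H})$. If $\kappa\le1$ or $L_T\le1/H$, then $N_0=O((1+L)^2H^3)$.

**Definition 3.1 (MF-MBED; Huang, Yardim and He, 2024).** Fix $\alpha\ge1$, a step $h$, and $\mathsf D\in\{\mathrm{TV},\mathbb H\}$. A sequence of inputs $x_t=(s_t,a_t,\nu_t)$ is *$\eta$-independent* if, for each $t$, some $M,M'\in\mathcal M$ satisfy
$$\sum_{u<t}\mathsf D^2(P_{M,h}(x_u),P_{M',h}(x_u))\le\eta^2,\qquad \mathsf D(P_{M,h}(x_t),P_{M',h}(x_t))>\alpha\eta.$$
Let $d_{h,\mathsf D}(\varepsilon)$ be the greatest length of a sequence that is $\eta$-independent for some $\eta\ge\varepsilon$. Then $\dim_\alpha(\mathcal M,\varepsilon)=\max_h\min_{\mathsf D}d_{h,\mathsf D}(\varepsilon)$.

**Definition 3.2 (Episode Sampling Model).** In each episode, the learner assigns a Markov policy to every agent and observes the $N$ trajectories.

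The population is observed only during training. The learned policy uses only the agent's own state.

## 4 THE AVERAGED MDP

The limit game evaluates the model at one deterministic population. We average the model over the populations that actually occur.

**Definition 4.1.** Let all $N$ agents use the Markov policy $\pi$ in $M$. The *averaged MDP* has initial law $\mu_1$ and
$$\bar P_h(\cdot\mid s,a)=\mathbb E\,P_{M,h}(\cdot\mid s,a,\hat\mu_h),\qquad \bar r_h(s,a)=\mathbb E\,r_h(s,a,\hat\mu_h).$$
Let $\bar J_M(\sigma;\pi)$ be the value of $\sigma$ in this MDP. Put $\bar\Delta_M(\sigma,\pi)=\bar J_M(\sigma;\pi)-\bar J_M(\pi;\pi)$ and $\bar{\mathcal E}_M(\pi)=\max_\sigma\bar\Delta_M(\sigma,\pi)$. A Markov policy attains the maximum.

The average cannot be taken over $N$ independent samples instead. Suppose states are uniform on $[0,1]$ and $P(\cdot\mid s,a,\mu)=\mu$. After one step each state is still uniform, but only about $(1-1/e)N$ of them are distinct. The 1-Lipschitz statistic $\sum_s\min\{\mu(\{s\}),1/N\}$ detects this.

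**Theorem 4.2 (Each Agent Faces an MDP).** Under Assumption B, the following hold for every $N$ and every Markov policy $\pi$.

(i) Let $m\ge1$ agents use arbitrary private policies and the rest use $\pi$. Consider one of these $m$ agents, with policy $\sigma$. The law of her trajectory is within $mN_0/N$, in total variation, of the law under $\sigma$ in the averaged MDP. Her expected return is within $mN_0/N$ of $\bar J_M(\sigma;\pi)$.

(ii) Every informed policy $\sigma$ satisfies
$$J_M(\sigma;\pi)\le\max_{\sigma'}\bar J_M(\sigma';\pi)+\frac{N_0}N+H\sqrt{\frac{N_0\log|\mathcal A|}{2N}}.$$

**Proposition 4.3 (Existence).** For every $M$, $N$ and $\eta>0$, some Markov policy $\pi$ has $\bar{\mathcal E}_M(\pi)\le\eta$.

The proofs are in Appendices A and D. Applying Theorem 4.2 to a deviation and to $\pi$ itself gives the following.

**Corollary 4.4.** Under Assumption B, every Markov policy $\pi$ satisfies
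$$\mathcal E_M^{\rm priv}(\pi)\le\bar{\mathcal E}_M(\pi)+\frac{2N_0}N,\qquad \mathcal E_M^{\rm inf}(\pi)\le\bar{\mathcal E}_M(\pi)+\frac{2N_0}N+H\sqrt{\frac{N_0\log|\mathcal A|}{2N}}.$$
In particular, on every state space there is a Markov policy with $\mathcal E_M^{\rm priv}\le3N_0/N$.

For fixed Lipschitz constants, the first bound is tight up to a constant. With two actions, the second is tight up to a factor $O(H)$.

**Theorem 4.5 (Lower Bound).** Let $L_T\in(0,1]$, $H\ge3$ and $N\ge49/L_T^2$. There is a game with two states, two actions and $L_r=1$ in which every Markov policy satisfies
$$\mathcal E^{\rm priv}\ge cL_T^3\min\Big\{1,\frac{(1+L_T)^{2H}}N\Big\},\qquad \mathcal E^{\rm inf}\ge cL_T^2\min\Big\{1,\frac{(1+L_T)^H}{\sqrt N}\Big\},$$
where $c>0$ is an absolute constant.

### 4.1 Concrete Examples Where the Limit Fails

The first example shows that no bound like Corollary 4.4 holds for the limit equilibrium.

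**Example 4.6.** Let $H=1$, and let $\mu_1$ be uniform on a finite $\mathcal S$. Action 0 pays $\mathrm{TV}(\mu,\mu_1)$ and action 1 pays $1-\mathrm{TV}(\mu,\mu_1)$. The only limit equilibrium plays action 1. Since $\mathrm{TV}(\hat\mu_1,\mu_1)\ge1-N/|\mathcal S|$, this policy has $\mathcal E^{\rm priv}\ge1-2N/|\mathcal S|$.

On continuous spaces, the limit game also fails on its own terms.

**Theorem 4.7.** There is an absolute constant $\varepsilon_*>0$ for which the following hold with a compact state space, two actions, and absolute Lipschitz constants.

(i) There is a game with $H=2$ and $L_T=0$ in which $\mathcal E^\infty(\pi)>\varepsilon_*$ for every $\pi$.

(ii) For every $n$ there is a class of $n$ models with $H=3$ and P-MBED at most 1. Each model has an exact limit equilibrium, and all models share a best response to every population policy. Yet a learner who draws $K$ trajectories from the limit game, with any population and deviation policies, achieves $\mathcal E^\infty\le\varepsilon_*$ with probability at most $(K+1)/n$ in some model.

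The game in (i) has $O(1/N)$-equilibria for every finite $N$, by Corollary 4.4. Part (ii) shows that the guarantee of Huang, He and Krause (2024) does not extend to continuous spaces, although their bound does not involve $|\mathcal S|$.

## 5 LEARNING WITH FINITELY MANY AGENTS

### 5.1 Main Algorithm

The algorithm proposes an approximate equilibrium of the averaged MDP of a plausible model. It then tests the proposal by letting $m$ agents deviate at once.

Let $p_{M,h}(\cdot\mid x)$ be the density of $P_{M,h}(x)$ with respect to $\sum_{M'\in\mathcal M}P_{M',h}(x)$. Let $\ell^k(M)$ be the sum of $\log p_{M,h}(s_{h+1}^i\mid s_h^i,a_h^i,\hat\mu_h)$ over all transitions observed before round $k$.

**Algorithm 1.** Set
$$b=\log\frac{2|\mathcal M|}\delta,\qquad m=\Big\lfloor\frac{\varepsilon N}{64N_0}\Big\rfloor,\qquad n=\Big\lceil\frac{2^{22}\alpha^2Hb}{m\varepsilon^2}\Big\rceil.$$
For $k=1,2,\dots$:

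1. Let $\widehat{\mathcal M}^k=\{M:\ell^k(M)\ge\max_{M'}\ell^k(M')-2b\}$.
2. Pick any $M^k\in\widehat{\mathcal M}^k$ and a Markov policy $\pi^k$ with $\bar{\mathcal E}_{M^k}(\pi^k)\le\varepsilon/4$.
3. Let $(\widetilde M^k,\sigma^k)$ maximize $\bar\Delta_M(\sigma,\pi^k)$ over $M\in\widehat{\mathcal M}^k$ and Markov $\sigma$.
4. If the maximum is at most $3\varepsilon/4$, return $\pi^k$.
5. Run $n$ episodes in which agents $1,\dots,m$ use $\sigma^k$ and the rest use $\pi^k$.

### 5.2 Main Results on Statistical Efficiency

**Theorem 5.1 (Main Result).** Suppose Assumptions A and B hold, $\varepsilon,\delta\in(0,1)$, and $N\ge64N_0/\varepsilon$. Put
$$\varepsilon_0=\frac{\varepsilon}{400\alpha H(1+\Lambda_1)},\qquad d=\dim_\alpha(\mathcal M,\varepsilon_0),\qquad \iota=\Big\lceil\log_2\frac1{\varepsilon_0}\Big\rceil.$$
With probability at least $1-\delta$, Algorithm 1 stops within $K=\lceil8dH\iota+8\log(2/\delta)\rceil$ rounds and returns a Markov policy $\hat\pi$ with
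$$\mathcal E_{M^*}^{\rm priv}(\hat\pi)\le\varepsilon,\qquad \mathcal E_{M^*}^{\rm inf}(\hat\pi)\le\varepsilon+H\sqrt{\frac{N_0\log|\mathcal A|}{2N}}.$$
The number of episodes is at most
$$Kn=O\Big(\big(dH\iota+\log\tfrac2\delta\big)\Big(1+\frac{\alpha^2H\log(2|\mathcal M|/\delta)}{m\varepsilon^2}\Big)\Big).$$

Note that $\iota=O(\log(\alpha HN))$. We write $\tilde O$ for bounds that omit $\iota$, $\alpha$ and $\log(1/\delta)$.

At the smallest admissible population, the algorithm uses $\tilde O(dH^2\log|\mathcal M|/\varepsilon^2)$ episodes. Once $N\gtrsim\alpha^2N_0Hb/\varepsilon^3$, it uses $\tilde O(dH)$. The factor $(1+L_T)^{2H}$ in the sample bound of Huang, Yardim and He appears here in the population size, where Theorem 4.5 shows it is necessary. Each of our episodes contains $N$ trajectories, so the two sample bounds are in different units.

### 5.3 One Representative Agent Is Not Enough

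In the limit game, low MF-MBED lets the learner work from the trajectories of a single agent. This fails for finite populations.

**Theorem 5.2.** For all $N\ge2$ and $n\ge24$, there is a class with $|\mathcal M|=|\mathcal A|=n$, $H=2$, $L_T=5$, $L_r=2$, and MF-MBED at most 4 at every scale, with the following property. Suppose that in each episode a learner sees only the trajectories and rewards of $k$ agents chosen before the episode. To achieve $\mathcal E^{\rm priv}\le1/4$ with probability $2/3$ in every model, it needs at least
$$\min\Big\{\frac n{4k},\ \frac N{6k(k-1)}\Big\}$$
episodes. For $k=1$ the bound is $|\mathcal M|/4$.

On this class, Algorithm 1 needs $O(\log|\mathcal M|)$ episodes once $N$ exceeds an absolute constant. Theorems 4.5 and 5.2 are proved in Appendix C.

## 6 PROOF SKETCH

We state the three main lemmas here and prove them in Appendices A and B.

**Step 1: Decouple an Agent from the Population.** On a large state space, an agent's state can carry detailed information about the flow $\hat{\boldsymbol\mu}=(\hat\mu_1,\dots,\hat\mu_H)$, such as the exact state of another agent. The first lemma shows that Lipschitz rewards and kernels can barely use this information.

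Say that a function of a flow has *weights* $(u_h)$ if it changes by at most $\sum_hu_h\mathrm{TV}(\mu_h,\mu_h')$. For a kernel, change is measured in total variation.

**Lemma 6.1 (Decoupling).** Let all agents use $\pi$. Let $F(dz\mid\boldsymbol\mu)$ be a probability kernel with weights $(u_h)$. Let $g(z,\boldsymbol\mu)$ be bounded, with weights $(v_h)$ for every $z$. Put
$$U_t=\sum_{h\ge t}\kappa^{h-t}u_h,\qquad V_t=\sum_{h\ge t}\kappa^{h-t}v_h,\qquad \bar g(z)=\mathbb Eg(z,\hat{\boldsymbol\mu}).$$
If $z\sim F(\cdot\mid\hat{\boldsymbol\mu})$, then
$$\big|\mathbb E[g(z,\hat{\boldsymbol\mu})-\bar g(z)]\big|\le\frac1N\sum_tU_tV_t.\tag{1}$$
Also, for each fixed $z$ and $\lambda\in\mathbb R$,
$$\mathbb Ee^{\lambda(g(z,\hat{\boldsymbol\mu})-\bar g(z))}\le\exp\Big(\frac{\lambda^2}{8N}\sum_tV_t^2\Big).\tag{2}$$

The proof of (1) pairs a total variation norm with a supremum norm, so it needs no union bound over states. Applying it once per step gives Theorem 4.2.

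**Step 2: Each Unsuccessful Round Exposes a Wrong Model.** Suppose round $k$ collects data. The values of $\bar\Delta_M(\sigma^k,\pi^k)$ at $M^k$ and $\widetilde M^k$ then differ by more than $\varepsilon/2$. So one of them differs from the value at $M^*$ by more than $\varepsilon/4$. Call that model the *witness* of the round.

Let $e_h^i$ be the total variation distance between the kernels of the witness and of $M^*$ at the observed input $(s_h^i,a_h^i,\hat\mu_h)$. Define
$$w_i=\frac{\mathbf 1\{i\le2m\}}m+\frac{2\Lambda_1}N,\qquad Z^k=\frac1n\sum_{\text{episodes of round }k}\ \sum_{h<H}\sum_iw_ie_h^i.$$

**Lemma 6.2.** If round $k$ collects data, then $Z^k>\varepsilon/64$ with probability at least $1/2$, conditionally on the past.

**Lemma 6.3.** With probability at least $1-\delta/2$, we have $M^*\in\widehat{\mathcal M}^k$ for all $k$, and at most $2dH\iota$ rounds have $Z^k>\varepsilon/64$.

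These two lemmas bound the number of rounds. Corollary 4.4 turns the stopping rule into a guarantee for the $N$-agent game.

## 7 DISCUSSION AND OPEN PROBLEMS

Realizability and Lipschitz continuity suffice for learning in finite populations on arbitrary state spaces. This remains true when the mean-field limit has the wrong equilibrium or none. Several questions are open.

**Partial Observation.** Theorem 5.2 shows that an episode bound polynomial in $\log(N|\mathcal M|)$ requires observing about $\sqrt N$ agents, up to logarithmic factors. Algorithm 1 observes all $N$. We do not know the right number.

**Computational Efficiency.** Our results are statistical. Steps 1–3 of the algorithm are oracles, and computing mean-field equilibria is PPAD-hard in general (Yardim, Goldman and He, 2024).

**Mean-Field Control.** Theorem 4.2 concerns deviations by a few agents. It does not compare local policies with a controller who coordinates the whole population. When local policies suffice for control on large state spaces is open.

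## A Proofs for the Averaged MDP

### A.1 The Basic Coupling

Run two populations, possibly under different models. Each agent uses the same Markov policy in both, though policies may vary between agents. An agent who has the same state in both takes the same action. Her two next states are maximally coupled, independently across agents. Such couplings can be chosen measurably on standard Borel spaces.

Let $D_h$ count the agents whose state-action pairs differ at step $h$. The two empirical measures are within $D_h/N$. Let $e_h^i$ be the total variation distance between the two models' kernels at agent $i$'s input in the first population.

An agent who agrees at step $h$ disagrees at step $h+1$ with probability at most $e_h^i+L_TD_h/N$. For any other agent, the bound increases by $\rho$. Hence
$$\mathbb E[D_{h+1}\mid\text{past}]\le\kappa D_h+\sum_ie_h^i.\tag{3}$$

List the pairs $(s_t^j,a_t^j)$, ordered by $t$ and then $j$, as $\xi_1,\dots,\xi_{NH}$. Given the earlier steps, the pairs at step $t$ are independent. Take two prefixes $\xi_{1:l}$ that differ only in the last entry, which belongs to step $t$. Complete step $t$ identically, and then run the coupling with the same model in both populations. This couples the two conditional laws so that
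$$D_h=0\quad(h<t),\qquad \mathbb ED_h\le\kappa^{h-t}\quad(h\ge t).\tag{4}$$

### A.2 Proof of Lemma 6.1

Let $F_l=\mathbb E[F(\cdot\mid\hat{\boldsymbol\mu})\mid\xi_{1:l}]$ and $g_l(z)=\mathbb E[g(z,\hat{\boldsymbol\mu})\mid\xi_{1:l}]$. The dynamics define these for every prefix. Define $F_l'$ and $g_l'$ by replacing $\xi_l$ with a conditionally independent copy. If $\xi_l$ belongs to step $t$, then (4) gives
$$\mathrm{TV}(F_l,F_l')\le U_t/N,\qquad \sup_z|g_l(z)-g_l'(z)|\le V_t/N.\tag{5}$$

Write $\langle F,g\rangle=\int g\,dF$. By Fubini's theorem, $\langle F_l,g_l'\rangle$ and $\langle F_l',g_l\rangle$ both have conditional mean $\langle F_{l-1},g_{l-1}\rangle$ given $\xi_{1:l-1}$. Therefore
$$\mathbb E\langle F_l,g_l\rangle-\mathbb E\langle F_{l-1},g_{l-1}\rangle=\tfrac12\mathbb E\langle F_l-F_l',\,g_l-g_l'\rangle.$$
By (5), the right side is at most $U_tV_t/N^2$ in absolute value. Each step has $N$ entries, so summing over $l$ proves (1).

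For (2), the martingale $g_l(z)$ has increments of conditional range at most $V_t/N$. Apply Hoeffding's lemma to each increment. ∎

### A.3 Proof of Theorem 4.2

**Replacing the agent by a ghost.** Let $I$ be the set of $m$ deviating agents, and fix $i\in I$. Introduce a reference population in which all $N$ agents use $\pi$. In this proof, $\hat{\boldsymbol\mu}$ denotes its flow.

Also introduce a *ghost*, who uses $\sigma$ and receives rewards and transitions evaluated at $\hat{\boldsymbol\mu}$. The ghost is not counted in the population.

Couple agents outside $I$ to their reference copies as in A.1, starting from equal states. Reference agents in $I$ use independent randomness. The ghost starts at agent $i$'s state and shares her actions while their histories agree. Their moves are maximally coupled, conditionally independently of all other moves.

Let $D_h$ be $m$ plus the number of disagreements outside $I$. As in (3), $\mathbb ED_{h+1}\le m+\kappa\mathbb ED_h$, so $\mathbb ED_h\le m\sum_{j=0}^{h-1}\kappa^j$.

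Agent $i$ and the ghost separate with probability at most $L_T\sum_h\mathbb ED_h/N$. If they do not, their returns differ by at most $L_r\sum_hD_h/N$. Their trajectory laws and their expected returns therefore differ by at most
$$\frac LN\sum_h\mathbb ED_h\le\frac mN\sum_t\Lambda_t.\tag{6}$$

**Part (i).** Let $z_h=(s_1,a_1,\dots,s_h,a_h)$ be the ghost's history. Given $\hat{\boldsymbol\mu}$, the ghost follows $\sigma$ in the MDP with kernels $P_{M,t}(\cdot\mid\cdot,\cdot,\hat\mu_t)$. Thus the conditional law of $z_h$ has weights $u_t=L_T\mathbf 1\{t<h\}$, and $U_t\le\Lambda_t$.

Let $\bar V_{h+1}(z_h,s')\in[0,1]$ be the remaining value of $\sigma$ in the averaged MDP. Define
$$g_h(z_h,\boldsymbol\mu)=r_h(s_h,a_h,\mu_h)+\int\bar V_{h+1}(z_h,s')\,P_{M,h}(ds'\mid s_h,a_h,\mu_h),$$
omitting the integral when $h=H$. This function has weight $L$ at step $h$ and zero elsewhere. Its average $\bar g_h$ is the action value of $\sigma$ in the averaged MDP.

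With $\bar g_{H+1}=0$, we have
$$\mathbb Eg_h(z_h,\hat{\boldsymbol\mu})=\mathbb Er_h+\mathbb E\bar g_{h+1}(z_{h+1}),\qquad \mathbb E\bar g_1(z_1)=\bar J_M(\sigma;\pi).$$
Telescoping and applying (1),
$$|\mathbb ER^{\rm ghost}-\bar J_M(\sigma;\pi)|\le\frac1N\sum_h\sum_{t\le h}\Lambda_tL\kappa^{h-t}=\frac1N\sum_t\Lambda_t^2.\tag{7}$$
Now replace the rewards by the single final payoff $\mathbf 1\{z_H\in B\}$, for any event $B$. The same computation bounds the distance between the trajectory laws. Adding (6) proves (i).

**Part (ii).** Take $m=1$, and let the ghost always copy the informed agent's action. The proof of (6) is unchanged.

Let $Q_h(s,a;\boldsymbol\mu)$ and $W_h(s;\boldsymbol\mu)=\max_aQ_h(s,a;\boldsymbol\mu)$ be the optimal values against a fixed flow. By backward induction, both have weights $L\mathbf 1\{t\ge h\}$, so $V_t\le\Lambda_t$.

Given the joint past, the ghost's next state is independent of the entire future of the reference population. Hence
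$$\mathbb E[r_h+W_{h+1}(s_{h+1};\hat{\boldsymbol\mu})]=\mathbb EQ_h(s_h,a_h;\hat{\boldsymbol\mu})\le\mathbb EW_h(s_h;\hat{\boldsymbol\mu}).$$
Put $\bar W_h(s)=\mathbb EW_h(s;\hat{\boldsymbol\mu})$. The ghost's initial state is independent of $\hat{\boldsymbol\mu}$, so $\mathbb ER^{\rm ghost}\le\int\bar W_1\,d\mu_1$.

Let $\zeta=\sqrt{N_0\log|\mathcal A|/(2N)}$. By (2) and the sub-Gaussian maximal inequality,
$$\bar W_h(s)\le\max_a\mathbb EQ_h(s,a;\hat{\boldsymbol\mu})+\zeta.$$
Apply (1) with $F=P_{M,h}(\cdot\mid s,a,\mu_h)$ and $g=W_{h+1}$. This gives
$$\bar W_h(s)\le\max_a\Big[\bar r_h(s,a)+\int\bar W_{h+1}\,d\bar P_h(\cdot\mid s,a)\Big]+\zeta+\frac1N\sum_{t\le h}L\kappa^{h-t}\Lambda_t.$$
By backward induction and the sum in (7),
$$\int\bar W_1\,d\mu_1\le\max_{\sigma'}\bar J_M(\sigma';\pi)+H\zeta+\frac1N\sum_t\Lambda_t^2.$$
Adding (6) proves (ii). ∎

## B Proofs for Learning

We have $m\ge1$, $2m\le N$ and $mN_0/N\le\varepsilon/64$. Consequently
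$$\|w\|_1=2(1+\Lambda_1),\qquad \|w\|_2^2\le\frac4m+\frac{8\Lambda_1^2}N\le\frac5m.\tag{8}$$

### B.1 Proof of Lemma 6.2

Condition on the past, and let $M$ be the witness. For one episode, define the empirical gain
$$G=\frac1m\sum_{i\le m}R^i-\frac1m\sum_{m<i\le2m}R^i.$$
Couple each real episode with an episode of $M$ as in A.1, starting from equal states. Let $G^*$ and $G^M$ be the two averages of $G$ over the $n$ episodes.

**The averages are usually far apart.** Apply Theorem 4.2(i) to the first $2m$ agents. In either model, $\mathbb EG$ is within $4mN_0/N\le\varepsilon/16$ of $\bar\Delta(\sigma^k,\pi^k)$. Hence $|\mathbb EG^*-\mathbb EG^M|>\varepsilon/8$.

Changing the entry $(s_t^j,a_t^j)$ changes agent $j$'s conditional expected return by at most 1. By (4) and the argument for (6), it changes that of any other agent by at most $\Lambda_t/N$. The corresponding increment of the Doob martingale of $G$ therefore has range at most $w_j$.

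So $G^*$ and $G^M$ each have variance at most $H\|w\|_2^2/(4n)\le(\varepsilon/32)^2/8$. By Chebyshev's inequality,
$$\Pr(|G^*-G^M|\ge\varepsilon/16)\ge3/4.\tag{9}$$

**This usually requires large observed errors.** In one coupled episode, let $B_h$ count the agents $i\le2m$ whose trajectories have differed by step $h$. Define
$$\Phi_h=\frac{B_h}m+\frac2N\Big(L_r\sum_{u<h}D_u+\Lambda_hD_h\Big).$$
Then $\Phi_h\ge0$ and $\Phi_1=0$, and the two gains differ by at most $\Phi_H$. Moreover,
$$\mathbb E[B_{h+1}-B_h\mid\text{past}]\le\sum_{i\le2m}e_h^i+\frac{2mL_TD_h}N.$$
Combining this with (3) and $\Lambda_h=L+\kappa\Lambda_{h+1}$ gives
$$\mathbb E[\Phi_{h+1}-\Phi_h\mid\text{past}]\le\sum_iw_ie_h^i.$$

Run the $n$ episodes in sequence, add their potentials, and divide by $n$. The result is a nonnegative process whose conditional increments have predictable upper bounds summing to $Z^k$. Stop it just before those bounds first sum to more than $\varepsilon/64$.

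The stopped process has expectation at most $\varepsilon/64$, and it is never stopped early if $Z^k\le\varepsilon/64$. Markov's inequality gives
$$\Pr\big(|G^*-G^M|\ge\varepsilon/16,\ Z^k\le\varepsilon/64\big)\le1/4.$$
Together with (9), this proves the lemma. ∎

### B.2 Proof of Lemma 6.3

**The likelihood bound.** This part is standard. Reveal the observed transitions one at a time. Let $\ell$ be the running log-likelihood, and let $T(M)$ be the running sum of squared Hellinger distances between $M$ and $M^*$ at the observed inputs. Since $(1-x)e^x\le1$, the process
$$\exp\big(\tfrac12(\ell(M)-\ell(M^*))+T(M)\big)$$
is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta/2$,
$$T(M)\le\tfrac12(\ell(M^*)-\ell(M))+b$$
for all $M$ at all times.

On this event $M^*\in\widehat{\mathcal M}^k$, and every $M\in\widehat{\mathcal M}^k$ has $T(M)\le2b$ at the start of round $k$. Its past squared errors, in either distance, therefore sum to at most $\beta=4b$.

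**Counting rounds.** We use a batched form of the binning argument of Russo and Van Roy (2013). At each step, measure error in a distance $\mathsf D$ that attains the minimum in Definition 3.1 at scale $\varepsilon_0$.

For $0\le j<\iota$, put $\eta_j=2^j\varepsilon_0<1$ and $q_j=\lceil\beta/\eta_j^2\rceil$. Let $c_{h,j}^k$ count the step-$h$ inputs of round $k$ at which the witness has error greater than $\alpha\eta_j$.

Fix $h$ and $j$, and maintain $2q_j$ bins of inputs, initially empty. At the start of a round, the witness has total squared error at most $\beta$ over all bins. So at least $q_j$ bins carry squared error at most $\eta_j^2$. Append $\min\{q_j,c_{h,j}^k\}$ of the counted inputs to distinct bins of this kind.

Each bin remains an $\eta_j$-independent sequence, so its length never exceeds $d$. Therefore
$$\sum_k\sum_{h,j}\min\{1,c_{h,j}^k/q_j\}\le2dH\iota.$$
It follows that all but at most $2dH\iota$ rounds satisfy $\sum_{h,j}c_{h,j}^k/q_j<1$.

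In such a round, each error above $\alpha\varepsilon_0$ lies in some interval $(\alpha\eta_j,2\alpha\eta_j]$. The squares of these errors sum to at most
$$\sum_{h,j}4\alpha^2\eta_j^2c_{h,j}^k\le4\alpha^2(\beta+1)\le24\alpha^2b.$$
Using $\mathrm{TV}\le\sqrt2\,\mathsf D$, the Cauchy–Schwarz inequality and (8),
$$Z^k\le\sqrt2\,\alpha\varepsilon_0H\|w\|_1+\sqrt{\frac{240\alpha^2Hb}{mn}}\le\frac\varepsilon{128}+\frac\varepsilon{128}.\qquad∎$$

### B.3 Proof of Theorem 5.1

Let $I_k=1$ if round $k$ collects no data or has $Z^k>\varepsilon/64$, and let $I_k=0$ otherwise. By Lemma 6.2 and the Azuma–Hoeffding inequality, $\sum_{k\le K}I_k>K/4\ge2dH\iota$ except with probability $e^{-K/8}\le\delta/2$.

If the event of Lemma 6.3 also holds, the first $K$ rounds cannot all collect data. So the algorithm stops within $K$ rounds. At that time $M^*\in\widehat{\mathcal M}^k$, and hence $\bar{\mathcal E}_{M^*}(\hat\pi)\le3\varepsilon/4$. Corollary 4.4 and $2N_0/N\le\varepsilon/32$ finish the proof. ∎

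## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 4.5

Write $\lambda=L_T$, $\kappa=1+\lambda$ and $y_h=\lambda\kappa^{h-2}/\sqrt N$. Let $T$ be the largest integer in $[2,H-1]$ with $y_T\le1/7$. It exists because $N\ge49/\lambda^2$, and $y_T\ge\min\{y_{H-1},1/14\}$.

Take $\mathcal S=\mathcal A=\{0,1\}$ with uniform initial states, and put $X_h=\hat\mu_h(\{1\})$. Transitions ignore actions:

- At step 1, each agent's next state is 1 with probability $\lambda(X_1-1/2)_+$.
- At steps $2,\dots,T-1$, state 1 is absorbing, and state 0 moves to 1 with probability $\lambda X_h$.
- At step $T$, each agent's next state is 1 with probability $p=\lambda X_T/2$. States are fixed afterwards.

The only reward is at step $T+1$. Action 1 pays $\mu(\{1\})$. Action 0 in state $s$ pays the constant $c_s=\mathbb E[X_{T+1}\mid s_{T+1}^1=s]$. Every Markov policy thus earns $\mathbb EX_{T+1}$.

**Growth of the fluctuation.** A sum of $N$ independent signs has mean absolute value between $\sqrt{N/3}$ and $\sqrt N$. Hence
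$$y_2/7\le\mathbb EX_2\le y_2/4,\qquad \mathbb EX_2^2\le y_2^2/8+y_2/(4N).$$
For $2\le h<T$,
$$\mathbb EX_{h+1}=\kappa\mathbb EX_h-\lambda\mathbb EX_h^2,\qquad \mathbb EX_{h+1}^2\le\kappa^2\mathbb EX_h^2+\lambda\mathbb EX_h/N.$$
The first relation gives $\mathbb EX_h\le y_h/4$. Summing the second then gives
$$\frac{\mathbb EX_h^2}{y_h^2}\le\frac18+\frac1{2\lambda\sqrt N}\le\frac12.$$
Substituting this into the first relation,
$$\frac{\mathbb EX_T}{y_T}\ge\frac17-\frac12\sum_{h=2}^{T-1}\lambda y_h\ge\frac17-\frac{y_T}2\ge\frac1{14}.$$
Thus $\mathbb EX_T\ge c'\lambda\min\{1,\kappa^H/\sqrt N\}$ for an absolute $c'>0$. Also $\Pr(X_T=0)\ge1/2$, so the Cauchy–Schwarz inequality gives $\operatorname{Var}X_T\ge(\mathbb EX_T)^2$.

**Deviations.** Put $\vartheta=1-1/N$ and $\bar p=\mathbb E[(1-p)p]/\mathbb E[1-p]$, so that $c_0=\vartheta\bar p$. Let a private agent play action 1 exactly when $s_T=1$ and $s_{T+1}=0$. By exchangeability, her gain is
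$$\vartheta\,\mathbb E[X_T(1-p)(p-\bar p)]=\frac{2\vartheta}\lambda\mathbb E[(1-p)(p-\bar p)^2]\ge\frac\lambda8\operatorname{Var}X_T.$$
An informed agent, whose state at step $T+1$ is $s$, gains
$$\mathbb E(X_{T+1}-c_s)_+=\mathbb E(c_s-X_{T+1})_+\ge c_0\Pr(X_{T+1}=0)\ge\frac\lambda{16}\mathbb EX_T.$$
These are the two claimed bounds. ∎

### C.2 Proof of Theorem 5.2

**Construction.** A state is $(x,z)$, with $x\in[0,1]^n$ and $z\in[0,1]\cup\{\bot,\star_1,\dots,\star_n\}$. Initially $x$ is uniform and $z=\bot$. The coordinate $x$ never changes, and $\mathcal A=[n]$.

For $j\in[n]$, define a law $\nu_j(x,\mu)$ as follows. Draw $(y,z')\sim\mu$, and output $y_j$ if $y\ne x$ and $\bot$ otherwise. Put
$$u=\min_{j\ne l}\mathrm{TV}(\nu_j,\nu_l),\qquad q=(1-2u)_+.$$
In model $\theta\in[n]$, the new $z$ has law $q\delta_{\star_\theta}+(1-q)\nu_\theta$. Each $\nu_j$ is 1-Lipschitz in $\mu$ and $q$ is 4-Lipschitz, so $L_T=5$ is valid.

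At every input, two distinct models are at distance at least $q+(1-q)u\ge1/2$. An $\eta$-independent sequence of length $t$ therefore has $(t-1)/4\le\eta^2<1$. So the MF-MBED is at most 4.

The only reward is at step 2. Action $a$ pays one minus the total variation distance between the laws of $x_a$ and $z$ under $\mu$. This is 2-Lipschitz.

**Equilibria.** Almost surely all $Nn$ initial coordinates are distinct. Then $u=1-1/N$ and $q=0$. Each agent $i$ picks a uniform index $j(i)\in[N]$ and copies $x_\theta^{j(i)}$, or receives $\bot$ if $j(i)=i$.

Every action other than $\theta$ pays zero. Action $\theta$ pays the fraction of agents copied by someone else. Its mean is $1-(1-1/N)^{N-1}\ge1/2$.

The law of one agent's trajectory does not depend on $\theta$. A policy with $\mathcal E^{\rm priv}\le1/4$ must play $\theta$ at step 2 with probability at least $1/4$. So each policy succeeds in at most four models.

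**Indistinguishability.** Let $\theta$ be uniform. Consider a reference experiment in which all rewards are zero. Each observed $z$ is independently $\bot$ with probability $1/N$ and a fresh uniform number otherwise. This experiment is independent of $\theta$.

The real experiment can be coupled to agree with it until one of two events occurs:

- An observed agent plays $\theta$ at step 2.
- Two distinct observed agents $i,i'$ have $j(i)=i'$ or $j(i)=j(i')$.

The second event has probability at most $3k(k-1)/(2N)$ per episode. After $K$ episodes, the success probability is therefore at most
$$\frac{kK+4}n+\frac{3k(k-1)K}{2N}.$$
Since $4/n\le1/6$, success probability $2/3$ requires the stated number of episodes. ∎

## D Existence and Nonexistence of Equilibria

### D.1 Proof of Proposition 4.3

We use a change of measure in the spirit of Witsenhausen (1988). Let $\mathbb Q$ be the law of an episode in which all actions are uniform. Define
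$$\mathcal K=\{f\in L^2(\mathbb Q):0\le f\le|\mathcal A|^{NH},\ \mathbb E_{\mathbb Q}f=1\}.$$
This set is closed, convex and weakly sequentially compact.

For $f\in\mathcal K$, form an MDP as in Definition 4.1, averaging under $f\,d\mathbb Q$. Let $Q^f$ and $V^f$ be its optimal values. Fix $\tau>0$, let $\pi_h^f(a\mid s)\propto\exp(Q_h^f(s,a)/\tau)$, and put
$$\Psi(f)=\prod_{h,i}|\mathcal A|\,\pi_h^f(a_h^i\mid s_h^i).$$
This is the density of an episode in which all agents use $\pi^f$. Hence $\Psi$ maps $\mathcal K$ to itself.

Suppose $f_n\to f$ weakly. We show by backward induction that $Q_h^{f_n}\to Q_h^f$ pointwise. We have
$$Q_h^{f_n}(s,a)=\mathbb E_{\mathbb Q}\Big[f_n\cdot\Big(r_h(s,a,\hat\mu_h)+\int V_{h+1}^{f_n}\,dP_{M,h}(\cdot\mid s,a,\hat\mu_h)\Big)\Big].$$
The second factor converges in $L^2$, by the induction hypothesis and dominated convergence. The first converges weakly, so the expectation converges.

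Thus $\Psi(f_n)\to\Psi(f)$ pointwise, and hence in $L^2$. So $\Psi$ is norm-continuous and has relatively compact image. Schauder's theorem gives a fixed point $f$.

The MDP of this $f$ is the averaged MDP of $\pi^f$. At each state, the softmax policy loses at most $\tau\log|\mathcal A|$ against the largest action value. The performance difference identity gives $\bar{\mathcal E}_M(\pi^f)\le H\tau\log|\mathcal A|$. Take $\tau$ small. ∎

### D.2 Proof of Theorem 4.7

Let $\gamma=1/100$, and let $\|\cdot\|$ denote the norm of $\ell_\infty$.

**Lemma D.1.** There is a map $G$ from $\ell_\infty$ to finitely supported probability vectors, Lipschitz from $\ell_\infty$ to $\ell_1$, such that $\|G(c)-c\|\ge\gamma$ for all $c$.

*Proof.* Let $p(t)$, for $t\ge0$, interpolate linearly between the unit vectors $p(j)=e_j$, $j\ge0$. Checking equal, adjacent and disjoint segments gives
$$\tfrac12\min\{|t-t'|,1\}\le\|p(t)-p(t')\|\le|t-t'|.\tag{10}$$
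Let $\varrho(c)$ be the distance from $c$ to this path. When $\varrho(c)\le3\gamma$, let $\tau(c)$ be the mean of the density on $[0,\infty)$ proportional to
$$k_c(t)=(4\gamma-\|c-p(t)\|)_+.$$
By (10), $k_c$ has mass at least $\gamma^2/2$ and is supported in an interval of length $16\gamma$. Hence
$$\|c-p(\tau(c))\|\le19\gamma<1/4.\tag{11}$$
If $c$ and $c'$ are two such points within distance $\gamma$, both supports lie in one interval of length $18\gamma$. Also $|k_c-k_{c'}|\le\|c-c'\|$. Therefore $|\tau(c)-\tau(c')|\le C\|c-c'\|$ for an absolute $C$.

Let $\beta(\varrho)$ equal $2$ for $\varrho\le\gamma$ and $-2$ for $\varrho\ge2\gamma$. Let $\lambda(\varrho)$ equal 1 for $\varrho\le2\gamma$ and 0 for $\varrho\ge3\gamma$. Interpolate both linearly, and define
$$G(c)=\lambda(\varrho)\,p\big((\tau+\beta(\varrho))_+\big)+(1-\lambda(\varrho))e_0,$$
with $G(c)=e_0$ when $\varrho\ge3\gamma$.

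For pairs within distance $\gamma$, the Lipschitz bound follows from that for $\tau$, or from the factor $\lambda$ if one point has $\varrho>3\gamma$. For other pairs it follows from boundedness. Three cases give the displacement bound.

- If $\varrho\le\gamma$, then $G(c)=p(\tau+2)$.
- If $2\gamma<\varrho<3\gamma$ and $\tau>3$, then $G(c)$ is a mixture of $e_0$ and $p(\tau-2)$.
- In every other case, $G(c)$ lies on the path and $\varrho>\gamma$. So $\|G(c)-c\|>\gamma$.

In the first two cases, $G(c)$ and $p(\tau)$ have disjoint supports. Since $\|p(\tau)\|\ge1/2$, (11) gives $\|G(c)-c\|\ge1/4$. ∎

**Part (i).** States are $(x,y,v)\in[0,1]\times[-1,1]\times\{\pm1\}$, and $(x,y)$ is initially uniform. The first action, in $\{\pm1\}$, becomes $v$. The other coordinates do not change.

Let $\varphi_0,\varphi_1,\dots$ be the Rademacher functions, which are independent uniform signs under Lebesgue measure. Put
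$$c_j(\mu)=\int v\,\varphi_j(x)\,d\mu,\qquad T_\mu(x)=\sum_jG_j(c(\mu))\varphi_j(x)\in[-1,1].$$
The only reward is at step 2, and equals
$$r((x,y,v),\mu)=\tfrac12+\tfrac v4(T_\mu(x)-y)\in[0,1].$$
It is Borel, because the distances used in $G$ are countable suprema and infima of functions of the coordinates. It is Lipschitz in $\mu$ uniformly over states, because $\|c(\mu)-c(\mu')\|\le2\mathrm{TV}(\mu,\mu')$.

Fix a policy, and let $\mu$ be its step-2 law in the limit game. Write $T=T_\mu$ and $f(x,y)=\mathbb E[v\mid x,y]$. A best response is $v=\operatorname{sgn}(T(x)-y)$. With $u=|f-\operatorname{sgn}(T(x)-y)|\in[0,2]$, the exploitability is
$$\mathcal E^\infty=\tfrac14\mathbb E\big[u\,|T(x)-y|\big].$$

We have $\mathbb E[\operatorname{sgn}(T(x)-y)\mid x]=T(x)$. By orthonormality, the best response has coefficient vector $G(c(\mu))$. Hence
$$\mathbb Eu\ge\|c(\mu)-G(c(\mu))\|\ge\gamma.$$
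The event $|T(x)-y|\le\gamma/4$ has probability at most $\gamma/4$, so it contributes at most $\gamma/2$ to $\mathbb Eu$. Therefore $\mathcal E^\infty\ge\gamma^2/32$. Take $\varepsilon_*=\gamma^2/64$.

**Part (ii).** Add absorbing states *win* and *lose*, which contribute zero to each $c_j$. The only reward is now 1 for being in *win* at step 3. For $\theta\in[n]$, put $\psi_\theta(\mu)=(2c_\theta(\mu)-1)_+$. In model $\theta$, a step-2 state $s$ moves to *win* with probability $(1-\psi_\theta(\mu))\,r(s,\mu)$, and otherwise to *lose*. This kernel is Lipschitz with an absolute constant.

The policy $v=\varphi_\theta(x)$ gives $\psi_\theta=1$, so it is an exact equilibrium of model $\theta$. Against any population policy, $\operatorname{sgn}(T(x)-y)$ is a best response in every model.

For any policy and $\theta\ne\theta'$,
$$c_\theta+c_{\theta'}\le\mathbb E|\varphi_\theta+\varphi_{\theta'}|=1.$$
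So each policy *activates* at most one $\theta$, in the sense that $\psi_\theta>0$.

P-MBED is the largest eluder dimension of the class with the population policy held fixed. Any fixed policy leaves at most two distinct kernels at each step, so the P-MBED is at most 1.

By (i), an $\varepsilon_*$-equilibrium of model $\theta$ must activate $\theta$. A query that does not activate $\theta$ has the same law as in the model with $\psi=0$. In that model, the learner's $K$ queries and its output activate at most $K+1$ values. For uniform $\theta$, the success probability is therefore at most $(K+1)/n$. ∎
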